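# On the Cost of Undoing Clustering Errors in Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

When validation folds are built from an imperfect clustering, records leak across folds and cross-validation misreports the out-of-cluster (OOC) loss. Existing corrections retrain the learner under extra leakage and extrapolate back to none. We determine how much retraining any correction needs, for arbitrary black-box learners and every known full-rank pattern of independent clustering errors. With training sets of size $n$, the necessary and sufficient number of training runs is $e^{nD+o(n)}$, where $D$ is the Kullback–Leibler distance from the desired training mixture to the mixtures that can be sampled. For unidirectional leakage at rate $p$, this is $(1-p)^{-n}$ up to polynomial factors, while bootstrap extrapolation needs at least $\big(\frac{1+p}{1-p}\big)^{2n-o(n)}$ runs. A new estimator attains the optimal exponent at every sample size for which consistent estimation is possible at all. Monotonicity, convexity and stability do not lower the exponent, and for stable learners we find the exact error achievable with each smaller budget. We also locate a sharp sample-size threshold, below which unlimited retraining does no better than a constant guess.

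## 1 Introduction

A model is often meant to serve groups that are absent from its training data, such as new patients or new hospitals. The standard way to evaluate it is to hold out an entire group. When group membership is itself the output of a clustering algorithm, the evaluation inherits that algorithm's mistakes.

Consider a classifier trained on scans pooled from several clinics, whose site identifiers have been removed. We cluster the scans to recover the sites and hold one cluster out. If a tenth of the training scans really come from the held-out clinic, the classifier can adapt to that clinic's equipment. Its validation loss then says little about a clinic it has never seen. An audit may reveal the rate of this *dependency leakage* without revealing which scans leaked.

Barnes and Dubrawski [1, 2] proposed an appealing remedy, the Binomial Block Bootstrap (B3). It adds more leakage, retrains, and extrapolates the resulting loss curve to zero leakage. In [2] they study the monotonicity and convexity of this curve, and reduce the extrapolation to a linear system of constant size. This leaves the larger question of scalability open. How many training runs, and how many records, does it take to recover the OOC loss? And is extrapolation the right way to use them?

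We answer these questions in the minimax sense. Section 2 sets up a model that includes bidirectional leakage and clustering confidence scores, two extensions suggested in [2]. Section 3 gives the exact exponent of the number of runs, the sample-size threshold, and the limits of extrapolation. In the unidirectional case the answer has a simple reading: we must retrain about as often as it takes for one random fold to be free of leakage by chance. This suffices even though we are never told which fold that was. Section 4 describes the estimators, and Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Problem Statement

Each record $z$, consisting of features and a response, has a true cluster $c\in[k]$ and a reported label $\hat c$ in a finite set $\mathcal Y$. The label may include a discretized confidence score. The matrix
$$\Gamma_{jy}=\Pr(c=j,\ \hat c=y)$$
is fixed and known, has rank $k$, and has no zero column. The cluster proportions are $\pi=\Gamma\mathbf 1$. Given $(c,\hat c)$, the record has an unknown law $P_c$. We observe $N$ independent pairs $(z_i,\hat c_i)$.

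The learner may be randomized, and the loss lies in $[0,1]$. Let $F(z_1,\dots,z_n)$ be the expected loss on a fresh record from $P_1$ after training on $z_1,\dots,z_n$. For a probability vector $u$, our target is
$$b(u)=\int F\,dP_u^{\otimes n},\qquad P_u=\sum_j u_jP_j .$$
The OOC loss is the case $u_1=0$, with $u_j\propto\pi_j$ for $j>1$. Other choices of $u$ give the rest of the loss curve.

An estimator sees the data and may run the learner at most $T$ times. It may choose training sets adaptively, of any size and with synthetic records, and may evaluate the returned predictors freely. Let $R(n,N,T)$ be the minimax mean squared error over learners and laws $P_1,\dots,P_k$, for the worst record space and loss. We write $T=\infty$ when any finite number of runs is allowed. Always answering $1/2$ gives $R\le 1/4$.

Two quantities govern the problem. Subsampling by reported label can produce the cluster proportions in the convex set
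$$\mathcal H=\{\Gamma\alpha:\ \alpha\ge0,\ \mathbf 1^\top\Gamma\alpha=1\}.$$
Define
$$D(u)=\min_{m\in\mathcal H}\mathrm{KL}(u\|m),$$
$$\kappa(u)=\min\{\kappa:\ \Gamma w=u\text{ and }\Gamma w^2\le\kappa u\text{ for some }w\in\mathbb R^{\mathcal Y}\}.$$
Squares and inequalities are entrywise, and $\kappa(u)=\infty$ if no value is feasible. The vector $w$ is a set of signed importance weights. Logarithms are natural, and $\mathrm{kl}$ denotes the divergence between Bernoulli laws.

**Unidirectional leakage.** This is the setting of [2]. Cluster 1 is the validation cluster and cluster 2 is the training population. A share $s\in(0,1)$ of the records is reported as training data, and a fraction $p\in(0,1)$ of those has leaked:
$$\Gamma=\begin{pmatrix}1-s& sp\\ 0& s(1-p)\end{pmatrix}.$$
For $u=(q,1-q)$ with $0\le q\le p$, direct calculation gives
$$D=\mathrm{kl}(q\|p),\qquad \kappa=\frac{1}{q(1-p)^2}\left[\frac{p(1-q)^2}{s}+\frac{(p-q)^2}{1-s}\right].\tag{1}$$
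Let $e_j$ be the expected loss when exactly $j$ randomly placed training records come from $P_1$ and the rest from $P_2$. The OOC loss is $e_0$. For this target, $D=-\log(1-p)$ and $\kappa=\infty$.

## 3 Theoretical Properties

Throughout, $\Gamma$ and $u$ are fixed, $n\to\infty$, and $N$ and $T$ may depend on $n$. Our main result identifies the cost of consistent estimation.

**Theorem 3.1.** *Suppose $\frac1n\log T\to\tau\in[0,\infty]$. Put $n_*=n$ if $\kappa(u)<\infty$, and $n_*=n^2$ otherwise.*

*(a) If $\tau<D(u)$, then $R(n,N,T)\to1/4$, however large $N$ is.*

*(b) If $\tau>D(u)$, then $R(n,N,T)\to0$ if and only if $N/n_*\to\infty$.*

*Proof.* See Appendix A.1.

**Remark.** At this scale, data and computation cannot substitute for each other, and both minimal requirements are met at once. For the OOC loss with two clusters and leakage in either or both directions,
$$D=-\log\max_y\Pr(c=2\mid\hat c=y).$$
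Confidence scores can therefore save an exponential amount of retraining, even if few records receive a high score.

Our second result concerns datasets of size proportional to $n$.

**Theorem 3.2.** *Suppose $\kappa(u)\,n/N\to\theta\in(0,\infty)$. If $\theta>1$, then $R(n,N,\infty)\to1/4$. If $\theta<1$, then*
$$\frac{\theta}{60}\le\liminf R(n,N,\infty)\le\limsup R(n,N,\infty)\le\frac{\theta}{4(1+\sqrt\theta)^2}<\frac1{16}.$$

*Proof.* See Appendix A.2.

**Remark.** The risk jumps at $N=\kappa n$. By (1), the loss curve can be followed down to a leakage level of order $n/N$, and no further. If folds are as large as the reported training set, so that $n/N\to s$, then $\theta>1$ for every $0<q<p$.

One might hope that structure makes the problem cheaper. Call an instance *regular* if $e_0,\dots,e_n$ is nonincreasing and convex, the shape studied in [2]. Call a learner *$B$-stable* if replacing one training record changes $F$ by at most $B/n$.

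**Theorem 3.3.** *Consider estimating $e_0$ under unidirectional leakage, and fix $B>0$.*

*(a) For all $n,N,T$, the minimax risk over regular instances is at least $\frac14\big(1-T(1-p)^n\big)$.*

*Now suppose $\frac1n\log T\to\tau\in(0,-\log(1-p))$, and let $q_\tau\in(0,p)$ solve $\mathrm{kl}(q_\tau\|p)=\tau$.*

*(b) If $N/n\to\infty$, the minimax root mean squared error over $B$-stable learners tends to $\min\{1/2,\,Bq_\tau\}$.*

*(c) For any $N$, the minimax risk over regular instances with $B$-stable learners stays bounded away from zero.*

*Proof.* See Appendix A.3.

**Remark.** Uncorrected cross-validation of a $B$-stable learner has bias at most $Bp$. Since $q_\tau\to p$ as $\tau\to0$, no subexponential budget improves on $\min\{1/2,Bp\}$ by a constant factor.

Finally, we turn to existing methods. An *extrapolation estimator* chooses a number $j$ for each run, possibly at random or adaptively. It trains on $j$ records drawn with replacement from the reported validation set and $n-j$ from the reported training set. It retains only $j$ and the validation loss. This class contains B3 with any regularizer, and the basis and sketching estimators of [2].

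**Theorem 3.4.** *Consider estimating $e_0$ under unidirectional leakage. If $N\to\infty$ and $\limsup\frac1n\log T<2\log\frac{1+p}{1-p}$, then every extrapolation estimator has risk at least $p^4/16-o(1)$ on some regular instance.*

*Proof.* See Appendix A.4.

**Remark.** This exponent is more than twice the optimal one, and the ratio tends to four as $p\to0$. At the values $n=100$ and $p=0.1$ used in [2], the two exponential terms are about $3\times10^{17}$ and $4\times10^4$. These figures omit subexponential factors. They concern worst cases, so they do not contradict good performance on particular datasets.

## 4 Optimal Estimators

Both estimators first reserve $\lceil\sqrt N\rceil$ records for validation. Choose $v$ with $\Gamma v=(1,0,\dots,0)^\top$. A predictor is scored by averaging $v(\hat c_i)$ times its loss over the reserved records, and clipping to $[0,1]$.

For a predictor independent of these records, the score has mean squared error $O(N^{-1/2})$. By Jensen's inequality, replacing loss by score changes $b(u)$ by $O(N^{-1/4})$ in $L^2$. In all upper bounds we may therefore condition on the reserved records, and assume that a run returns a number in $[0,1]$ with mean $F$.

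### 4.1 The Blind Bootstrap

For $S\subseteq[N]$, let $G(S)$ be the value of $F$ on the first $n$ records of $S$, or $0$ if $|S|<n$. Every set function has a multilinear extension
$$\widetilde G(x)=\sum_{S\subseteq[N]}G(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i),\qquad x\in\mathbb R^N.$$
Fix a small $\gamma>0$ and weights $w$ with $\Gamma w=u$. Put
$$\delta=(1+\gamma)\frac nN,\qquad \rho_j=\frac{u_j}{\pi_j},\qquad x_i=\delta\rho_{c_i},\qquad \hat x_i=\delta\,w(\hat c_i).\tag{2}$$
An analyst who knew the true clusters would include record $i$ with probability $x_i$ and obtain $\widetilde G(x)$. The observable quantity $\widetilde G(\hat x)$ is unbiased for it. However, $\hat x$ can have negative entries, so the sum involves heavy cancellation and is expensive to estimate by sampling.

We avoid this cost by doing the cancellation on a surrogate $G'$. The surrogate need only reproduce certain positive averages of $G$, and these are cheaper to measure.

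Let $\nu$ be the law of a fold that includes each index independently with probability $\delta$. For a candidate labelling $a\in[k]^N$, let $\nu_a$ use the probabilities $x^a_i=\delta\rho_{a_i}$, and put $L_a=d\nu_a/d\nu$. Call $a$ *admissible* if $\mathrm{KL}(\nu_a\|\nu)\le N\delta(D+2\gamma)$, where $D=D(u)$.

> **Algorithm 1: Blind Bootstrap**
>
> 1. **Thin.** Choose an entrywise positive $\alpha$ with $\Gamma\alpha\in\mathcal H$ and $\mathrm{KL}(u\|\Gamma\alpha)\le D+\gamma$. Keep each record with probability $\alpha(\hat c_i)/\max\alpha$, and retain the first $\lfloor N/(2\max\alpha)\rfloor$ survivors. If there are too few, return $1/2$. From now on, $N$, $\Gamma$ and $\pi$ refer to the retained sample.
> 2. **Choose weights.** If $\kappa(u)<\infty$, let $w$ attain it. Otherwise take any $w$ with $\Gamma w=u$, put $\eta=N^{-1/2}$, and replace $(u,w)$ by $(1-\eta)(u,w)+\eta(\pi,\mathbf 1)$.
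> 3. **Train without labels.** Put $\Lambda=e^{N\delta(D+3\gamma)}$ and $T=\lceil N^2\Lambda\rceil$. Draw $S_1,\dots,S_T$ from $\nu$. Run the learner to get scores $Y_t$ with means $G(S_t)$.
> 4. **Reweight.** For each admissible $a$, compute $W(a)=\frac1T\sum_tY_t\,L_a(S_t)\,\mathbf 1\{L_a(S_t)\le\Lambda\}$.
> 5. **Fit.** Choose $G':2^{[N]}\to[0,1]$ to minimize the maximum of $|\widetilde{G'}(x^a)-W(a)|$ over admissible $a$. Break ties by a fixed rule.
> 6. **Unblind.** Return $\widetilde{G'}(\hat x)$, clipped to $[0,1]$.

The surrogate may differ from $G$ on almost every fold. What matters is that it is bounded and is chosen without seeing the labels of the retained records. Thinning makes the folds nearly as favorable as possible, while leaving enough label information for the last step.

### 4.2 Calibrated Reweighting

Algorithm 1 economizes on runs and records, but step 5 is a linear program with $2^N$ variables. With polynomially more data, the exponent $D(u)$ is also attained in total time. We fit a probability vector on a pool of records so that it correctly predicts the effect of inserting one record into a random fold. We then bootstrap from that vector. The analysis adapts an argument of Feldman and Ghazi [3].

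**Theorem 4.1.** *If $N\ge n^4$, some estimator has worst-case risk tending to zero and uses $e^{nD(u)+o(n)}$ training runs, loss evaluations and arithmetic operations in total. For $e_0$ under unidirectional leakage, the total is $n^{O(1)}(1-p)^{-n}$.*

*Proof.* See Appendix A.5.

By Theorem 3.3(a), the last bound is optimal up to its polynomial factor.

## 5 Previous Work

The problem and the B3 estimator are due to Barnes and Dubrawski [1, 2]. They show asymptotic unbiasedness and accelerate the linear solve, but do not determine how many runs or records are required. Adding noise and extrapolating also appears in measurement-error models [4] and quantum error mitigation [5]. Signed inverse-noise weights appear in [5] and in learning with noisy labels [6]. Wei et al. [7] correct contaminated benchmarks using deliberately inserted examples and a memorization detector. Luo and Barber [8] show that black-box evaluation needs $N\gg n$ even with clean data.

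The closest upper bound is that of Feldman and Ghazi [3]. For laws with density at most $C$ relative to a fixed reference, they estimate an $n$-wise expectation using about $C^{n-1}$ unary statistical queries of tolerance $O(1/n)$. Taking $C=1/(1-p)$ anticipates our upper growth rate for $e_0$. Our results replace the worst-case density ratio by a Kullback–Leibler projection, prove a matching lower bound, and attain it at the minimal sample size. The $e^{\mathrm{KL}}$ cost of importance sampling with known weights is due to Chatterjee and Diaconis [9]. Here the weights depend on hidden labels. Our bounded surrogate resembles a dense model [10].

Several tools come from information theory. The learner in our lower bound responds only to special inputs, an idea used for computational wiretap coding by Ishai et al. [11]. Lemma A.1 is a variance form of the known tensorization of the less-noisy order [12, 13]. Maps of this kind also appear in the quantum setting as Zhu and Wang's signed lifts; see [14]. The converse in Theorem 3.2 adapts the random wiretap codes of [15].

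## 6 Conclusion

Recovering the OOC loss of an arbitrary learner takes $e^{nD+o(n)}$ training runs. No correction with a general guarantee can therefore scale polynomially when $D>0$, although extrapolation can be improved by an exponential factor. The formula for $D$ shows that a purer subset of the clustering is what reduces the cost.

Our analysis assumes a fixed number of clusters, known error rates, and errors that are independent of the records given their clusters. It leaves open the boundary cases $\tau=D$ and $\theta=1$, the run exponent when $N/n$ stays bounded, and whether optimal total time is possible at the minimal sample size.

## References

[1] M. Barnes and A. Dubrawski. The binomial block bootstrap estimator for evaluating loss on dependent clusters. *UAI*, 2017.

[2] M. Barnes and A. Dubrawski. On the interaction effects between prediction and clustering. *AISTATS*, 2019. arXiv:1807.06713.

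[3] V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017. arXiv:1703.00066.

[4] J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

[5] K. Temme, S. Bravyi and J. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.

[6] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[7] J. T.-Z. Wei, J. Li, A. Godbole and R. Jia. Correcting test set contamination by spiking the training data. arXiv:2605.24818, 2026.

[8] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[9] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[10] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

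[11] Y. Ishai, A. Korb, P. Lou and A. Sahai. Beyond the Csiszár–Körner bound: best-possible wiretap coding via obfuscation. *CRYPTO*, 2022.

[12] J. Körner and K. Marton. Comparison of two noisy channels. *Topics in Information Theory*, 1977.

[13] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

[14] C. Hirche. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706, 2026.

[15] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 1978.

[16] J. Hodges and E. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 1950.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

## Appendix A: Proofs

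"With high probability" means with probability tending to one, uniformly over learners and laws.

All lower bounds use countably many feature values, response $0$, and absolute loss. Their learners return constant predictions in $[0,1]$, so a run reveals a single number. We use Le Cam's bound: if two priors have targets $\Delta$ apart, and the observations have total variation distance $\mathrm{TV}$, then the risk is at least $\Delta^2(1-\mathrm{TV})/4$. We also use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$.

### A.1 Theorem 3.1

The upper bound rests on two lemmas about variance.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent, and let $\zeta_1,\dots,\zeta_N$ be independent. Let $(A_ig)(\zeta_i)$ be a finite linear combination of values of $g$, whose evaluation points and bounded coefficients depend on $\zeta_i$. Suppose $A_i1=1$ and, for some $\vartheta\le1$ and all bounded $g$,*
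$$\mathbb E A_ig(\zeta_i)=\mathbb Eg(\xi_i),\qquad \operatorname{Var}A_ig(\zeta_i)\le\vartheta\operatorname{Var}g(\xi_i).$$
*Then $A=A_1\otimes\dots\otimes A_N$ satisfies the same two relations for all bounded functions of $(\xi_1,\dots,\xi_N)$.*

*Proof.* Take the Hoeffding decomposition $g=\sum_Sg_S$. Here $g_S$ depends only on the coordinates in $S$, and has mean zero in each of them for all values of the others. The same holds for $Ag_S$ as a function of $\zeta$, so these terms are orthogonal. Applying the $A_i$ one at a time gives $\mathbb E(Ag_S)^2\le\vartheta^{|S|}\mathbb Eg_S^2$. The constant term is preserved, and summing over nonempty $S$ finishes the proof. ∎

**Lemma A.2.** *In the notation (2), suppose $\Gamma w^2\le\kappa u$ and $\vartheta=\delta\kappa\le1$. Then $x\in[0,1]^N$, and the following hold.*

*(i) If a random $G':2^{[N]}\to[0,1]$ is independent of $\hat c$ given $(z,c)$, then $\mathbb E\big(\widetilde{G'}(\hat x)-\widetilde{G'}(x)\big)^2\le\vartheta/4$.*

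*(ii) Both $\widetilde G(\hat x)$ and $\widetilde G(x)$ have mean $b'=b(u)\Pr(\mathrm{Bin}(N,\delta)\ge n)$ and variance at most $\vartheta b'(1-b')$.*

*Proof.* Given $(z,c)$, the $\hat x_i$ are independent, with $\mathbb E\hat x_i=x_i$ and $\mathbb E\hat x_i^2\le\vartheta x_i$. Thus $x_i\le\vartheta\le1$. Averaging over $c_i$ also gives $\delta\le1$.

For (i), condition on $(z,c,G')$. Take $\xi_i\sim\mathrm{Ber}(x_i)$ and $A_ig=g(0)+\hat x_i(g(1)-g(0))$. Lemma A.1 applies because
$$\operatorname{Var}\hat x_i\le\vartheta x_i-x_i^2\le\vartheta x_i(1-x_i).$$
So $AG'=\widetilde{G'}(\hat x)$ has conditional mean $\widetilde{G'}(x)$ and conditional variance at most $\vartheta/4$.

For (ii), let $\xi_i$ be a blank symbol $*$ with probability $1-\delta$, and a draw from $P_u$ otherwise. For a function $g$, put $h=g-g(*)$ and $A_ig=g(*)+\hat x_ih(z_i)$. Means are preserved, and
$$\operatorname{Var}A_ig\le\delta^2\kappa P_uh^2-\delta^2(P_uh)^2\le\vartheta\big[\delta P_uh^2-\delta^2(P_uh)^2\big]=\vartheta\operatorname{Var}g.$$
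Apply Lemma A.1 to the function that evaluates $F$ on the first $n$ nonblank entries, and is $0$ if there are fewer. It lies in $[0,1]$, has mean $b'$, and is mapped to $\widetilde G(\hat x)$. Finally, $\widetilde G(x)=\mathbb E[\widetilde G(\hat x)\mid z,c]$ has the same mean and no larger variance. ∎

**Proof of sufficiency in (b).** Discard data so that $N\le n^3$, and run Algorithm 1.

*Thinning and weights.* A suitable $\alpha$ is obtained by mixing a minimizer for $D(u)$ with a small multiple of $\mathbf 1$. With high probability there are enough survivors. They are independent samples from our model with matrix $\Gamma\operatorname{diag}(\alpha)$, which has rank $k$. We still have $N/n_*\to\infty$, so $\delta\to0$.

If $\kappa(u)$ was finite, the weights $w_y/\alpha_y$ show that it remains finite. Lemma A.2 then applies with $\vartheta=O(n/N)\to0$.

Otherwise, step 2 changes the target by at most $n\eta\to0$, by coupling. By convexity, it does not increase $\mathrm{KL}(u\|\pi)$. The new weights are bounded and the new $u$ is at least $\eta\pi$, so $\Gamma w^2\le O(1/\eta)\,u$. Lemma A.2 then applies with $\vartheta=O(n/\sqrt N)\to0$.

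In both cases the $\rho_j$ are uniformly bounded.

*The true labelling is admissible.* Uniformly over bounded $\rho\ge0$,
$$\mathrm{kl}(\delta\rho\|\delta)=\delta(\rho\log\rho-\rho+1)+O(\delta^2).$$
The law of large numbers gives $\mathrm{KL}(\nu_c\|\nu)=N\delta\,(\mathrm{KL}(u\|\pi)+o_P(1))$. So $c$ is admissible with high probability.

*All admissible averages are measured.* Condition on the records and fix an admissible $a$. Under $\nu_a$, the variable $\log L_a$ is a sum of $N$ independent terms. Each has second moment at most $\delta\rho_{a_i}\log^2\rho_{a_i}+O(\delta^2)=O(\delta)$. The mean of the sum is at most $\log\Lambda-\gamma N\delta$. Chebyshev's inequality gives $\nu_a(L_a>\Lambda)=O(1/n)$, and hence
$$|\mathbb EW(a)-\widetilde G(x^a)|=O(1/n).$$
The summands of $W(a)$ are independent, lie in $[0,\Lambda]$, and have mean at most $1$. Their variance is therefore at most $\Lambda$. By Bernstein's inequality,
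$$\Pr\big(|W(a)-\mathbb EW(a)|>N^{-1/4}\big)\le2e^{-N^{3/2}/3}.$$
There are at most $k^N$ labellings. So with high probability, $G$ itself has objective value $o(1)$ in step 5, and then so does $G'$. Taking $a=c$ gives $\widetilde{G'}(x)-\widetilde G(x)=o(1)$ with high probability.

*Unblinding.* Steps 3–5 do not use the labels of the retained records. Hence $G'$ is independent of $\hat c$ given $(z,c)$. Write
$$\widetilde{G'}(\hat x)-b(u)=\big[\widetilde{G'}(\hat x)-\widetilde{G'}(x)\big]+\big[\widetilde{G'}(x)-\widetilde G(x)\big]+\big[\widetilde G(x)-b(u)\big].$$
The first and third terms vanish in probability by Lemma A.2, since $\vartheta\to0$ and $N\delta=(1+\gamma)n$. The second was just bounded. Clipping turns this into convergence in mean square.

The number of runs has exponent $(1+\gamma)(D+3\gamma)$, which is below $\tau$ for small $\gamma$. ∎

**Proof of necessity in (b).** Pass to a subsequence with $N=O(n_*)$. Use binary features, and let the learner predict $1$ if all training features are zero, and $0$ otherwise.

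If $\kappa<\infty$, compare the case where every $P_j$ is $\mathrm{Ber}(1/n)$ with the case where every $P_j$ is $\mathrm{Ber}(2/n)$. The targets tend to $e^{-1}$ and $e^{-2}$. The data have divergence $O(N/n)$.

If $\kappa=\infty$, let $Z=\{j:u_j=0\}$, and let $\mathcal Y_0$ be the set of labels never reported for clusters in $Z$. A solution of $\Gamma w=u$ supported on $\mathcal Y_0$ would make $\kappa$ finite. So $u$ is outside the span of those columns. There is thus a vector $d$ with $\|d\|_\infty\le1/4$, $u\cdot d\ne0$, and $(\Gamma^\top d)_y=0$ on $\mathcal Y_0$.

Compare $P_j^\pm=\mathrm{Ber}(\lambda_j\pm d_j/n)$, where $\lambda_j=1/2$ on $Z$ and $\lambda_j=1/n$ elsewhere. The targets tend to $e^{-1\mp u\cdot d}$. Outcomes $(z,\hat c)$ with $\hat c\in\mathcal Y_0$ have equal probabilities under the two laws. All other outcomes have probabilities that are bounded below and differ by $O(1/n)$. The data therefore have divergence $O(N/n^2)$.

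In both cases, Le Cam's bound keeps the risk away from zero. ∎

For (a), color the integers $1,\dots,U$ independently with law $\pi$. Let $P_j$ be uniform on the integers of color $j$. We let $U\to\infty$ with $n,N,T$ fixed.

**Lemma A.3.** *Suppose two learners, which may depend on the coloring, return the same fixed constant except on certain special training sets. Suppose each fixed training set is special with probability at most $\beta$ whenever the colors are independent with laws in $\mathcal H$. If the two targets converge in probability to $b_0$ and $b_1$ as $U\to\infty$, then the minimax risk over these instances is at least $(b_1-b_0)^2(1-T\beta)/4$.*

*Proof.* The color frequencies converge to $\pi$, and repeated features have vanishing probability. Up to $o(1)$ in total variation, the data can thus be generated by choosing $N$ distinct uniform integers and drawing each label given its color.

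In that experiment, the colors are independent given the data. The law of each is a normalized column of $\Gamma$ if the integer was sampled, and $\pi$ otherwise. All these laws lie in $\mathcal H$.

Answer every run with the fixed constant. The estimator's training sets then depend only on the data and its own randomness. With probability at least $1-T\beta-o(1)$, none is special. On that event it gives the same output for both learners, and its two squared errors average at least $(b_1-b_0)^2/4-o(1)$. ∎

**Proof of (a).** The function $D$ is lower semicontinuous, because $\mathrm{KL}$ is and $\mathcal H$ is compact. Choose $\gamma>0$ and $\tau'>\tau$ so that $D(t)\ge\tau'$ whenever $\|t-u\|_\infty\le\gamma$.

Call a training set special if it consists of $n$ distinct colored integers whose color frequencies are within $\gamma$ of $u$. One learner always predicts $0$. The other predicts $1$ on special sets and $0$ elsewhere. Then $b_0=0$, and $b_1\to1$ as $n\to\infty$.

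Consider $n$ independent colors with laws $m_1,\dots,m_n\in\mathcal H$ and average $\bar m\in\mathcal H$. For an attainable frequency vector $t$, put $g_j=t_j/\bar m_j$, with $g_j=0$ when $t_j=0$. Markov's inequality and the inequality of arithmetic and geometric means give
$$\Pr(\text{frequencies}=t)\,e^{n\mathrm{KL}(t\|\bar m)}\le\prod_i(m_i\cdot g)\le(\bar m\cdot g)^n=1.$$
So we may take $\beta=(n+1)^ke^{-n\tau'}$. Then $T\beta\to0$, and Lemma A.3 gives $R\to1/4$. ∎

### A.2 Theorem 3.2

We first find a perturbation that the learner sees well and the analyst sees poorly.

**Lemma A.4.** *If $0<\kappa'<\kappa(u)$, there are $\lambda\in(0,1)^k$ and $d\in\mathbb R^k$ with $u\cdot d>0$ such that*
$$I_{\rm tr}:=\frac{(u\cdot d)^2}{u\cdot\lambda}>\kappa'I_{\rm obs},\qquad I_{\rm obs}:=\sum_y\frac{(\Gamma^\top d)_y^2}{(\Gamma^\top\lambda)_y}>0.$$

*Proof.* The set $\{r:\ r\ge\Gamma w^2\text{ for some }w\text{ with }\Gamma w=u\}$ is convex and upward closed. It is closed, because a bound on $\Gamma w^2$ bounds $w$. It does not contain $\kappa'u$. Strict separation gives $\lambda\ge0$ with
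$$I:=\inf_{\Gamma w=u}\sum_y(\Gamma^\top\lambda)_yw_y^2>\kappa'\,u\cdot\lambda.$$
After a small increase and a rescaling, $\lambda\in(0,1)^k$. The infimum is now attained. The minimizer satisfies the Lagrange condition $(\Gamma^\top\lambda)_yw_y=(\Gamma^\top d)_y$ for some $d$. Hence $I_{\rm obs}=I=w\cdot\Gamma^\top d=u\cdot d$, and $I_{\rm tr}/I_{\rm obs}=I/(u\cdot\lambda)>\kappa'$. ∎

**Upper bound.** Use (2) without thinning, with $w$ attaining $\kappa(u)$. For small $\gamma$, we have $\vartheta\to(1+\gamma)\theta<1$. Unlimited runs determine $\widetilde G(\hat x)$ to any accuracy. Apply the shrinkage of [16]:
$$\hat b=\frac{\widetilde G(\hat x)+\sqrt\vartheta/2}{1+\sqrt\vartheta}.$$
By Lemma A.2(ii),
$$\mathbb E(\hat b-b')^2\le\frac{\vartheta b'(1-b')+\vartheta(1/2-b')^2}{(1+\sqrt\vartheta)^2}=\frac{\vartheta}{4(1+\sqrt\vartheta)^2}.$$
Since $b'-b(u)\to0$, letting $\gamma\to0$ proves the bound.

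**Lower bound for $\theta<1$.** Take $\lambda,d$ from Lemma A.4. In cluster $j$, let a feature $\sigma$ equal $\pm1$ with probabilities $(\lambda_j\pm\epsilon d_j)/2$, and $0$ otherwise. Compare $\epsilon=\pm1/(2\sqrt{NI_{\rm obs}})$. The divergence between the data laws is asymptotic to $2N\epsilon^2I_{\rm obs}=1/2$, so $\mathrm{TV}\le1/2+o(1)$.

The learner predicts $\mathbf 1\{\sum_i\sigma_i>0\}$. By the central limit theorem, its target is $\Phi(\epsilon\sqrt{nI_{\rm tr}})+o(1)$, where $\Phi$ is the normal distribution function. Apply Le Cam's bound and let $\kappa'\to\kappa$. Concavity of $\Phi$ on $[0,\infty)$ gives
$$\liminf R\ge\tfrac12\big(\Phi(\sqrt\theta/2)-\tfrac12\big)^2\ge\tfrac12(0.19)^2\theta\ge\theta/60.$$

**Lower bound for $\theta>1$.** Choose $\kappa'\in(\kappa/\theta,\kappa)$ and use the same family of features. Let $K_{\rm obs}$ be the divergence of the law of $(\sigma,\hat c)$ at parameter $\epsilon$ from its law at $0$. Define $K_{\rm tr}$ likewise for $\sigma$ under the mixture $u$. These equal $\epsilon^2I_{\rm obs}/2+O(\epsilon^4)$ and $\epsilon^2I_{\rm tr}/2+O(\epsilon^4)$. We can therefore fix a small $\epsilon>0$ and a number $h$ with
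$$(\kappa/\theta)K_{\rm obs}<h<K_{\rm tr}.$$

Use $M=\lceil e^{hn}\rceil$ features. Under the null, a record from cluster $j$ is the zero vector with probability $1-\lambda_j$. Otherwise it has independent uniform signs. Under alternative $\iota\in[M]$, sign $\iota$ instead has mean $\epsilon d_j/\lambda_j$. The learner predicts $1$ if
$$\max_\iota\prod_{i=1}^n\Big(1+\epsilon\,\frac{u\cdot d}{u\cdot\lambda}\,z_{i\iota}\Big)\ge nM,$$
and $0$ otherwise. Under the null, each product has mean one, so the target is at most $1/n$. Under alternative $\iota$, the logarithm of product $\iota$ is $nK_{\rm tr}+o_P(n)$, so the target tends to $1$.

For the observed data, the likelihood ratio of alternative $\iota$ is
$$L_\iota=\prod_{i=1}^N\Big(1+\epsilon\,\frac{(\Gamma^\top d)_{\hat c_i}}{(\Gamma^\top\lambda)_{\hat c_i}}\,z_{i\iota}\Big).$$
Put $L_\iota'=L_\iota\mathbf 1\{L_\iota\le M/n\}$. Under alternative $\iota$, we have $\log L_\iota=NK_{\rm obs}+o_P(n)$. Since $N/n\to\kappa/\theta$,
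$$\eta:=\mathbb E_0(L_\iota-L'_\iota)=\Pr\nolimits_\iota(L_\iota>M/n)\to0.$$
Under the null, condition on the labels and on which records are zero. The $L_\iota$ are then independent with mean one. Also $\mathbb E_0(L'_\iota)^2\le M/n$. Centering the $L'_\iota$ at their conditional means gives
$$\mathbb E_0\Big|\frac1M\sum_\iota L_\iota-1\Big|\le2\eta+n^{-1/2}\to0.$$
The null and the uniform mixture of alternatives thus have $\mathrm{TV}\to0$, and $R\to1/4$. ∎

### A.3 Theorem 3.3

Use the coloring of Lemma A.3. For a training set of size $n$, let $J$ be $n$ minus the number of distinct features of color 2. For other sizes put $J=n$. Replacing one record changes $J$ by at most one. A sample from $P_2^{\otimes n}$ has $J=0$ with probability tending to one as $U\to\infty$.

Every law in $\mathcal H$ gives color 2 probability at most $1-p$. So for each fixed training set, $J$ stochastically dominates $\mathrm{Bin}(n,p)$. For $0<q<p$, this gives
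$$\Pr(J=0)\le(1-p)^n,\qquad\Pr(J<qn)\le e^{-n\,\mathrm{kl}(q\|p)}.\tag{3}$$

**(a)** Compare the learners that predict $0$ and $\mathbf 1\{J=0\}$. Both curves have the form $(e_0,0,\dots,0)$ and are regular. Apply Lemma A.3 and (3).

**(b)** For $0<q<q_\tau$, compare the $B$-stable learners that predict
$$\tfrac12\pm\min\{\tfrac12,\ B(q-J/n)_+\}.$$
Lemma A.3 and (3) give root mean squared error at least $\min\{1/2,Bq\}-o(1)$.

For $q_\tau<q<p$, Theorem 3.1 and (1) give a consistent estimate of $b((q,1-q))$. By coupling and stability, this differs from $e_0$ by at most $Bq$. Answering $1/2$ has error at most $1/2$. Letting $q\to q_\tau$ from both sides proves the claim.

**(c)** Fix $0<q<\min\{q_\tau,2/B\}$. Compare the learners that predict $0$ and $h(J)$, where
$$h(j)=\frac{Bq}{2}\Big(1-\frac{j}{qn}\Big)_+^2.$$
Both are $B$-stable. For the second, $e_j=0$ exactly when $j\ge qn$, and $e_j\to h(j)$ as $U\to\infty$. Whenever $j<qn$, both $h(j)-h(j+1)$ and $h(j)-2h(j+1)+h(j+2)$ are strictly positive. The instance is therefore regular with probability tending to one as $U\to\infty$, and we may discard the other colorings. Lemma A.3 and (3) give risk at least $(Bq)^2/16-o(1)$. ∎

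### A.4 Theorem 3.4

Put $r=\frac{1-p}{1+p}$ and
$$e_i^\pm=\tfrac14+\tfrac14\big(r^i\pm p^2(-r)^i\big)\in[\tfrac14,\tfrac34].$$
We have
$$e_i^\pm-e^\pm_{i+1}=\tfrac14r^i\big[(1-r)\pm(-1)^ip^2(1+r)\big],$$
$$e_i^\pm-2e^\pm_{i+1}+e^\pm_{i+2}=\tfrac14r^i\big[(1-r)^2\pm(-1)^ip^2(1+r)^2\big].$$
Both are nonnegative, since $1-r=p(1+r)$.

Let $P_1$ and $P_2$ be distinct point masses. The learner counts the number $i$ of records from $P_1$ and predicts a fresh $\mathrm{Ber}(e_i^\pm)$ variable. These two instances are regular and have the same data law. Their targets differ by $p^2/2$.

Condition on the data, and let $\hat p$ be the leaked fraction of the reported training set. A run with parameter $j$ has $i=j+\mathrm{Bin}(n-j,\hat p)$. Its two mean losses differ by
$$\tfrac{p^2}2\,\big|(-r)^j(1-\hat p-\hat pr)^{n-j}\big|\le\big(r+2|\hat p-p|\big)^n,$$
because $1-p-pr=r$. For $a,a'\in[\frac14,\frac34]$, we have $\mathrm{kl}(a\|a')\le\frac{16}3(a-a')^2$. By the chain rule, the two transcripts have divergence at most $\frac{16}3T(r+2|\hat p-p|)^{2n}$.

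This tends to zero in probability, since $\hat p\to p$. Hence $\mathrm{TV}\to0$, and Le Cam's bound gives risk at least $p^4/16-o(1)$. ∎

### A.5 Theorem 4.1

We use the $\epsilon$-net theorem [17]. For $\epsilon\le1/2$ and a family of sets of VC dimension $d\ge1$, a sample of $O(\frac d\epsilon\log\frac1\epsilon)$ independent points meets every set of measure greater than $\epsilon$, with probability at least $1-\epsilon$.

**The pool.** Use $n^4$ records, reserve the validation set, and halve the rest. Let $m\in\mathcal H$ attain $D(u)$. Thin the first half to obtain, with high probability, a fixed number $M=\Theta(n^4)$ of records whose true clusters are independent with law $m$. In this proof, put $\rho_j=u_j/m_j$, with $0/0=0$.

Let $\mathcal X$ be the polytope of nonnegative $M\times k$ matrices with row sums $1$ and column sums $Mm_j$. Each $X\in\mathcal X$ defines a probability vector on the pool,
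$$\mu_X(i)=\frac1M\sum_jX_{ij}\rho_j.$$
The true cluster counts deviate from $Mm_j$ by $O_P(n^2)$. With high probability, changing at most $n^{5/2}$ rows of the true membership matrix therefore gives some $X^*\in\mathcal X$. Choose it as a function of the true clusters alone, and put $\mu^*=\mu_{X^*}$. Its weights are $O(1/M)$, and its cluster proportions are within $O(n^{-3/2})$ of $u$.

Condition on the true clusters of the pool. Among $2n$ draws from $\mu^*$, an index repeats with probability $O(n^2/M)$. So $\int F\,d(\mu^*)^{\otimes n}$ has variance $O(n^2/M)$, and its mean is within $O(n^{-1/2}+n^2/M)$ of $b(u)$. Its error thus tends to zero in probability.

**Calibration.** A *context* $\omega$ is a position in $[n]$ together with pool indices for the other $n-1$ positions. Let $F_\omega(z)$ be the value of $F$ when $z$ fills the empty position. Fix $w$ with $\Gamma w=u$, and let $y_\omega$ be the average of $w(\hat c)F_\omega(z)$ over the second half of the data.

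Put $\eta=n^{-5/4}$. Condition also on the records in $\omega$, which have $\mu^*$-mass $O(n^{-3})$. By Hoeffding's inequality, both $y_\omega$ and $\mu^*F_\omega$ are within $\eta/2$ of $P_uF_\omega$, except with probability $e^{-\Omega(n^{3/2})}$. There are $e^{O(n\log n)}$ contexts. So with high probability,
$$|\mu^*F_\omega-y_\omega|\le\eta\quad\text{for every }\omega.\tag{4}$$

**The estimator.** Choose $\Lambda\ge1$ so that
$$\Pr(\rho_{j_1}\cdots\rho_{j_{n-1}}>\Lambda)\le n^{-2}$$
when the $j_l$ are independent with law $u$. Hoeffding's inequality allows $\Lambda=e^{nD(u)+o(n)}$. For $e_0$ under unidirectional leakage, take $\Lambda=(1-p)^{-n}$.

Put $\epsilon=1/(n^3\Lambda)$ and draw $T_0=O(\frac M\epsilon\log\frac1\epsilon)$ uniform contexts. For each, measure all $F_\omega(z_i)$ and $y_\omega$, averaging $n^4$ runs for each value of $F$. With high probability, all these measurements are accurate to $\eta$.

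Over $X\in\mathcal X$, minimize the largest measured value of $|\mu_XF_\omega-y_\omega|$, to accuracy $\eta$. This is a convex problem in $kM$ variables. The ellipsoid method solves it in $n^{O(1)}$ iterations, each scanning the sampled contexts once. Return the average score of $n$ independent folds drawn from $\mu_X^{\otimes n}$. The total cost is $n^{O(1)}\Lambda$.

**Correctness.** By (4), $X^*$ has measured objective at most $3\eta$. The chosen $X$ therefore has true discrepancy at most $6\eta$ on every sampled context. The sets
$$\mathcal B_X=\{\omega:\ |\mu_XF_\omega-y_\omega|>6\eta\}$$
are unions of two halfspaces in the coordinates $(F_\omega(z_1),\dots,F_\omega(z_M),y_\omega)$. Their VC dimension is $O(M)$. By the $\epsilon$-net theorem, with high probability the chosen $\mathcal B_X$ has uniform measure at most $\epsilon$. Among contexts with a given empty position, its measure is at most $n\epsilon$.

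Now pass from $(\mu^*)^{\otimes n}$ to $\mu_X^{\otimes n}$ one position at a time. At each step, the other indices are independent, each with law $\mu_{X'}$ for $X'=X$ or $X^*$. Generate such an index together with an auxiliary cluster, giving the pair $(i,j)$ probability $X'_{ij}\rho_j/M$. The auxiliary clusters are then independent with law $u$.

Compare this with the law $X'_{ij}/M$, under which the index is uniform. The likelihood ratio over all $n-1$ positions is $\prod_l\rho_{j_l}$. The context therefore lies in $\mathcal B_X$ with probability at most
$$\Lambda n\epsilon+n^{-2}=2n^{-2}.$$
Outside $\mathcal B_X$, (4) gives $|\mu_XF_\omega-\mu^*F_\omega|\le7\eta$. Summing over the $n$ steps,
$$\Big|\int F\,d\mu_X^{\otimes n}-\int F\,d(\mu^*)^{\otimes n}\Big|\le7n\eta+\frac2n\to0.$$
The final average has conditional variance at most $1/(4n)$. The estimator lies in $[0,1]$ and its error tends to zero in probability, uniformly over instances. Its worst-case risk therefore tends to zero. ∎
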